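# The sharp tolerance-independent last-iterate exponent 3/10 for the approximate proximal-extragradient method in $R^n$ with bounded proximal parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Yang and Yuan proved that their approximate proximal-extragradient method converges for solvable monotone variational inequalities in $R^n$ under any fixed relative tolerance $\nu<1$. We show that, if the proximal parameters are also bounded above, the residual of the $N$th iterate is $O(N^{-3/10})$. The constant depends on the dimension and on the parameters of the method, but the exponent does not. No larger exponent gives a worst-case bound for all fixed dimensions and tolerances, even for Lipschitz mappings. In the same sense we find the sharp exponent of the root mean square residual over the last $N^\beta$ iterations, for every $\beta\in[0,1]$. It is a self-similar staircase that equals $1/2$ exactly when $\beta\ge 2/3$.

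*Keywords:* Monotone variational inequality; Inexact proximal point algorithm; Relative error; Last-iterate rate

## 1. Introduction

Let $C\subset R^n$ be nonempty, closed and convex, and let $F:C\to R^n$ be continuous and monotone. We consider the problem of finding $x^*\in C$ with

$$\mathrm{VI}(C,F)\qquad \langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$

For each $\lambda>0$, its solutions are the zeros of the residual $e(x,\lambda)=x-P_C[x-\lambda F(x)]$, where $P_C$ is the Euclidean projection.

The proximal point algorithm (PPA) moves from $x^k$ to the solution $y$ of

$$y=P_C[x^k-\lambda_kF(y)]. \tag{1.2}$$

Rockafellar [13] allowed summable errors in (1.2). Solodov and Svaiter [14] showed that a fixed relative error is admissible if an extragradient step follows. He, Yang and Yuan [8] used a weaker error criterion and an optimized step length; see also the closely related framework of [15]. Their main result [8, Theorem 3.2]says that the iterates converge to a solution. It gives no rate.

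For hybrid proximal extragradient methods, Monteiro and Svaiter [11] obtained the rate $O(N^{-1/2})$ for the best of $N$ iterates and $O(N^{-1})$ for an ergodic average. The last iterate is known to have residual $O(N^{-1/2})$ for the exact PPA [3,7] and for the extragradient method [4,6]. Those proofs rest on a residual that decreases at every step, and relative errors destroy this property. Additive errors are treated in [5]. Regularization and anchoring give faster rates by changing the iteration [1,9,10,17]. We know of no published last-iterate rate for the methods of [8,14] that covers all monotone problems and all errors allowed by their criteria.

We prove such a rate, with an exponent that does not deteriorate as the tolerance approaches $1$. Let $p:[0,1]\to R$ be the continuous function with $p(1)=1/2$ such that, for $j=0,1,\dots$,

$$p\ \text{is constant on }\big[(\tfrac23)^{2j+1},(\tfrac23)^{2j}\big]\quad\text{and has slope }\tfrac12\text{ on }\big[(\tfrac23)^{2j+2},(\tfrac23)^{2j+1}\big]. \tag{1.3}$$

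Then $p(0)=\frac12-\frac19\sum_{j\ge0}(\frac49)^j=\frac3{10}$. Under the parameter conditions of [8] and the additional condition $\sup_k\lambda_k<\infty$, our results are as follows.

- The last residual is $O(N^{-3/10})$. The root mean square of the last $N^\beta$ residuals is $O(N^{-p(\beta)+\varepsilon})$ for every $\varepsilon>0$. The constants depend on $n$, but not on $F$ or $C$ (Theorem 3.2).
- For every $\varepsilon>0$ there are a fixed dimension and a fixed tolerance for which the worst case is at least $N^{-p(\beta)-\varepsilon}$, for all $\beta$ and all large $N$ (Theorem 5.1).

Without the upper bound on $\lambda_k$ there is no uniform last-iterate rate (Remark 3.1).

Throughout, the solution set $C^*$ is nonempty and $R_0=\operatorname{dist}(x^0,C^*)$. Lipschitz continuity of $F$ is assumed only where stated.

## 2. Preliminaries and motivation

We use the nonexpansiveness of $P_C$, the inequality

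$$\langle z-P_Cz,\,P_Cz-u\rangle\ge0,\quad\forall z\in R^n,\ u\in C, \tag{2.1}$$

and the fact that $\|e(x,\lambda)\|$ is nondecreasing in $\lambda$ (see [8, Section 2]).

Let $N_C$ be the normal cone of $C$. The operator $A=F+N_C$ is maximal monotone [12], and $A^{-1}(0)=C^*$. The following facts are standard.

**Lemma 2.1** [2, Chapters 20 and 23]. *Every monotone subset of $R^n\times R^n$ lies in the graph of a maximal monotone operator. If $A$ is maximal monotone and $t>0$, then $J_t=(I+tA)^{-1}$ and $I-J_t$ are everywhere defined, monotone and nonexpansive. Moreover, $(u-J_tu)/t\in A(J_tu)$, and $\|u-J_tu\|\le t\|w\|$ for every $w\in A(u)$.*

We write $\rho_t(x)=\|x-J_tx\|$.

Given an approximate solution $y^k\in C$ of (1.2), put $\tilde y^k=P_C[x^k-\lambda_kF(y^k)]$. The error measure of [8,14] is

$$\Delta(y^k)=2\langle y^k-\tilde y^k,\ y^k-x^k+\lambda_kF(y^k)\rangle-\|y^k-\tilde y^k\|^2 .$$

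With $a^k=x^k-y^k$ and $b^k=x^k-\tilde y^k$, expanding the squares gives [8, Proposition 3.1]

$$\varphi_k:=\|b^k\|^2-\lambda_k\langle F(y^k),y^k-\tilde y^k\rangle=\tfrac12\big(\|a^k\|^2+\|b^k\|^2-\Delta(y^k)\big). \tag{2.2}$$

**Lemma 2.2.** *For all $u\in C$,*

$$\langle b^k,x^k-u\rangle\ge\varphi_k+\lambda_k\langle F(y^k),y^k-u\rangle. \tag{2.3}$$

**Proof.** By (2.1), $\langle b^k,\tilde y^k-u\rangle\ge\lambda_k\langle F(y^k),\tilde y^k-u\rangle$. Add $\|b^k\|^2$ to both sides. □

The proof in [8] shows that $\sum_k\|a^k\|^2<\infty$. This leaves room for short bursts in which the residual is far above its average. We shall see that such a burst needs either repeated new directions of motion or a large displacement of the iterates. In $R^n$ the supply of new directions is limited, and this yields the exponent $3/10$.

## 3. Main results

We analyze the method of [8], with an upper bound on the proximal parameters.

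**Algorithm.** Let $x^0\in C$, $0\le\nu<1$, $0<\gamma_L\le\gamma_U<2$ and $0<\lambda_{\min}\le\lambda_{\max}<\infty$.

*Step 1.* Choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and any $y^k\in C$ with

$$\Delta(y^k)\le\nu\big(\|x^k-y^k\|^2+\|x^k-\tilde y^k\|^2\big). \tag{3.1}$$

*Step 2.* Choose $\gamma_k\in[\gamma_L,\gamma_U]$ and set

$$x^{k+1}=P_C[x^k-\alpha_kb^k],\qquad \alpha_k=\gamma_k\varphi_k/\|b^k\|^2. \tag{3.2}$$

By (2.2), (3.1) and (2.3) with $u=y^k$,

$$\tfrac{1-\nu}2\big(\|a^k\|^2+\|b^k\|^2\big)\le\varphi_k\le\|a^k\|\,\|b^k\|. \tag{3.3}$$

If $b^k=0$, then $x^k=y^k=\tilde y^k$ is a solution, and we take $\alpha_k=1$.

In this section $X\lesssim Y$ means that $X$ is at most a constant times $Y$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Unless stated otherwise, the constant depends only on the *method parameters* $\nu,\gamma_L,\gamma_U,\lambda_{\min},\lambda_{\max}$. Put

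$$s_k=\|x^k-y^k\|,\qquad h_k=\alpha_k\lambda_k,\qquad \mathrm{res}_k=s_k+\|x^k-x^{k+1}\|+\|e(y^k,\lambda_{\min})\|.$$

We start from the contraction estimate of [8, Theorem 3.1], written for an arbitrary point of $C$ as is usual in ergodic analysis.

**Theorem 3.1.** *Let $\theta=\gamma_L(2-\gamma_U)(1-\nu)^2$. Then*

$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-2h_k\langle F(y^k),y^k-u\rangle-\theta s_k^2,\quad\forall u\in C. \tag{3.4}$$

*The same holds with $F(y^k)$ replaced by any $w\in A(u)$. Moreover,*

$$h_k\asymp1,\qquad \|x^k-x^{k+1}\|\asymp s_k\asymp\mathrm{res}_k. \tag{3.5}$$

**Proof.** The case $b^k=0$ is immediate. Otherwise, nonexpansiveness of $P_C$ and (2.3) give (3.4) with $\theta s_k^2$ replaced by

$$2\alpha_k\varphi_k-\alpha_k^2\|b^k\|^2=\gamma_k(2-\gamma_k)\varphi_k^2/\|b^k\|^2. \tag{3.6}$$

This is at least $\theta s_k^2$, since (3.3) implies $\varphi_k\ge(1-\nu)\|a^k\|\|b^k\|$. The statement about $w$ follows from $F(y^k)\in A(y^k)$ and monotonicity.

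By (3.3), $\|a^k\|\asymp\|b^k\|$ and $\varphi_k\asymp\|b^k\|^2$, so $h_k\asymp1$. Taking $u=y^k$ in (3.4) gives $\|x^{k+1}-y^k\|\le\sqrt{1-\theta}\,s_k$, hence $\|x^k-x^{k+1}\|\asymp s_k$. Finally,

$$\|e(y^k,\lambda_{\min})\|\le\|e(y^k,\lambda_k)\|\le\|y^k-\tilde y^k\|+s_k\lesssim s_k.\qquad\square$$

Taking for $u$ the solution nearest to $x^0$, we obtain

$$\|x^k-x^0\|\le2R_0,\qquad \sum_ks_k^2\lesssim R_0^2. \tag{3.7}$$

The next lemma compares the iterates with an exact proximal trajectory. It uses the classical fact that the residuals of such a trajectory do not increase [3].

**Lemma 3.1.** *Let $k\ge0$, $t\ge1$ and $\rho=\rho_t(x^k)$.*

(i) *We have $\sum_{k\le j\le k+2t^2}s_j^2\lesssim\rho^2$, and $\|x^i-x^j\|\lesssim\rho\,(1+|i-j|/t)$ for $k\le i,j\le k+2t^2$.*

(ii) *We have $\rho\lesssim ts_k$. If $t$ is an integer, then $\rho\lesssim t^{-1}\sum_{m=1}^t\|x^{k+m}-x^k\|$.*

**Proof.** (i) Put $u^k=J_tx^k$ and $w^k=(x^k-u^k)/t$. For $j\ge k$ let $u^{j+1}=J_{h_j}u^j$ and $w^{j+1}=(u^j-u^{j+1})/h_j$. By Lemma 2.1, $w^j\in A(u^j)$ and $\|w^j\|\le\rho/t$. We also have

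$$\|x^j-u^{j+1}\|^2\le\|x^j-u^j\|^2+2h_j\langle w^{j+1},x^j-u^{j+1}\rangle .$$

Adding (3.4) for the pair $(u^{j+1},w^{j+1})$ yields

$$\|x^{j+1}-u^{j+1}\|^2-\|x^j-u^j\|^2\le\frac{2h_j\rho s_j}t-\theta s_j^2\le\frac{2h_j^2\rho^2}{\theta t^2}-\frac\theta2s_j^2 .$$

Summation gives the first claim, and also $\|x^j-u^j\|\lesssim\rho$ in the stated range. The second claim follows because $\|u^i-u^j\|\lesssim|i-j|\rho/t$.

(ii) Assume $\rho>0$ and let $d_m=\|x^{k+m}-x^k\|$. Sum (3.4) over $m$ steps with the fixed pair $(u^k,w^k)$, and use

$$\rho^2-\|x^{k+m}-u^k\|^2\le2\rho d_m,\qquad \langle w^k,y^j-u^k\rangle\ge\frac\rho t\big(\rho-\|y^j-x^k\|\big).$$

This gives

$$\frac{m\rho}t\lesssim d_m+\frac1t\sum_{j=0}^{m-1}\|y^{k+j}-x^k\|.$$

The choice $m=1$ proves the first claim. By (3.5), $\|y^{k+j}-x^k\|\lesssim d_j+d_{j+1}$. Averaging over $m=1,\dots,t$ proves the second. □

Now fix $N\ge2$. For integers $1\le T\le N$, define

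$$V(T)=\Big(\frac1T\sum_{k=N-T+1}^Ns_k^2\Big)^{1/2},\qquad D(T)=\operatorname{diam}\{x^k,y^k:\ \max(0,N-2T)\le k\le N\}.$$

The quantity $TV(T)^2$ is nondecreasing in $T$. By (3.7), $TV(T)^2\lesssim R_0^2$ and $D(T)\lesssim R_0$.

**Lemma 3.2.** (i) *There is $c\in[3/8,1/2)$, depending only on the method parameters, such that*

$$V(T)\lesssim(T'/T)^cV(T'),\qquad 1\le T\le T'\le N. \tag{3.8}$$

(ii) *If $2T\le N$, then*

$$\|x^i-x^j\|+s_i\lesssim V(2T)\big(\sqrt T+|i-j|\big),\qquad N-T\le i,j\le N. \tag{3.9}$$

*In particular, $D(T)\lesssim TV(4T^2)$ if $4T^2\le N$.*

**Proof.** (i) Let $S(T)=TV(T)^2$. For $T\ge2$, Lemma 3.1 with $k=N-T+1$ and $t=\sqrt T$ gives

$$S(T)\lesssim Ts_k^2=T\big(S(T)-S(T-1)\big).$$

Hence $S(T-1)\le(1-\kappa/T)S(T)$ for some $\kappa\in(0,1/4]$. Iterating, $S(T)\le\big(\frac{T+1}{T'+1}\big)^\kappa S(T')$. Take $c=(1-\kappa)/2$.

(ii) Some $k$ with $N-2T<k\le N-T$ has $s_k\le\sqrt2\,V(2T)$. Apply Lemma 3.1 at this $k$ with $t=\sqrt T$. For the last assertion, use (3.9) with $2T^2$ in place of $T$. □

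Call $T$ a *record* if $4T\le N$, $V(T)>0$, and $V(T')\le V(T)$ for all $T'\in[T,N]$. The dimension enters only through the following proposition. Its last step is the trace argument behind Welch's bound [16].

**Proposition 3.1.** *There is $\Lambda\ge2$, depending only on $n$ and the method parameters, for which no records $T_1>\dots>T_{2n}$ satisfy*

$$V(T_{l+1})\ge\Lambda V(T_l)\quad(l<2n),\qquad D(T_l)^2\le T_{2n}\sqrt{T_l}\,V(T_l)^2\quad(l\le 2n). \tag{3.10}$$

**Proof.** For a record $T$, let $t=\lceil\sqrt T\rceil$. Choose $k\in\{N-2T,\dots,N-T-1\}$ and $m\in\{1,\dots,t\}$ independently and uniformly. Put $k'=k+m$ and $X_T=x^k-x^{k'}$. The choices for different records are independent.

Lemma 3.1(i) gives $\rho_t(x^k)\gtrsim\sqrt T\,V(T)$ for each possible $k$. Thus Lemma 3.1(ii) gives

$$\mathbb E\|X_T\|\gtrsim\sqrt T\,V(T). \tag{3.11}$$

We claim that two records with $T'\le T/2$ satisfy

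$$\frac{\mathbb E|\langle X_T,X_{T'}\rangle|}{\mathbb E\|X_T\|\ \mathbb E\|X_{T'}\|}\lesssim\frac{V(T)}{V(T')}\Big(1+\frac{D(T)^2}{T'\sqrt T\,V(T)^2}\Big). \tag{3.12}$$

To prove this, put $V=V(T)$, $\mathcal I=\{N-2T,\dots,N-1\}$, and

$$g_i=\frac{x^i-x^{i+1}}{h_i},\qquad \bar x^i=\frac{x^i+x^{i+1}}2,\qquad M_{ij}=\langle g_i,\bar x^i-y^j\rangle+\langle g_j,\bar x^j-y^i\rangle .$$

By (3.4), $M_{ij}\ge\langle F(y^i)-F(y^j),y^i-y^j\rangle\ge0$. As in the ergodic estimates of [11], the weighted sum telescopes:

$$\sum_{i,j\in \mathcal I}h_ih_jM_{ij}=\sum_{j\in \mathcal I}h_j\big(\|x^{N-2T}-y^j\|^2-\|x^N-y^j\|^2\big)\lesssim TD(T)^2. \tag{3.13}$$

Direct expansion also gives

$$\langle y^k-y^{k'},g_i-g_j\rangle+\langle g_k-g_{k'},y^i-y^j\rangle=M_{k'i}+M_{kj}-M_{ki}-M_{k'j}. \tag{3.14}$$

Fix $i$ with $N-2T'\le i<N$. Average (3.14) over $j\in\{i-t,\dots,i-1\}\subset\mathcal I$, with weights proportional to $h_j$. The average of the $g_j$ is $\bar g=(x^{i-t}-x^i)/\sum_jh_j$. Since $T$ is a record, (3.9) with $2T$ in place of $T$ gives

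$$\|\bar g\|\lesssim V,\qquad \|y^k-y^{k'}\|+\|y^i-y^j\|+\|g_i\|\lesssim\sqrt T\,V.$$

Both $\|X_T-(y^k-y^{k'})\|$ and $\|g_k-g_{k'}\|$ are $\lesssim s_k+s_{k'}$. Therefore

$$|\langle X_T,g_i\rangle|\lesssim\sqrt T\,V\,(V+s_k+s_{k'})+M_{ki}+M_{k'i}+\frac1t\sum_{j=i-t}^{i-1}(M_{kj}+M_{k'j}).$$

Each of $k,k'$ lies in $\mathcal I$ and takes any given value with probability at most $1/T$. In particular, $\mathbb E(s_k+s_{k'})\lesssim V(2T+1)\le V$. Summing over $i$ and using (3.13), we find

$$\sum_{i=N-2T'}^{N-1}\mathbb E|\langle X_T,g_i\rangle|\lesssim T'\sqrt T\,V^2+D(T)^2 .$$

The vector $X_{T'}$ is a sum of consecutive terms $h_ig_i$ from this range. Each $i$ occurs in it with probability at most $2/\sqrt{T'}$. Together with (3.11), this proves (3.12).

Suppose now that (3.10) holds. Since $TV(T)^2$ is nondecreasing and $\Lambda\ge2$, we have $T_{l+1}\le T_l/4$. Take $\Lambda$ to be a sufficiently large multiple of $n$. Then the left side of (3.12) is at most $1/(2n)$ for every pair of these records. The matrices

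$$\Sigma_l=\frac{\mathbb E\big[X_{T_l}X_{T_l}^{\top}/\|X_{T_l}\|\big]}{\mathbb E\|X_{T_l}\|}\qquad(0/0:=0)$$

are positive semidefinite and have trace $1$. By the Cauchy–Schwarz inequality, $\operatorname{tr}(\Sigma_l\Sigma_m)\le1/(2n)$ for $l\ne m$. Their sum $\Sigma$ thus satisfies

$$4n=\frac{(\operatorname{tr}\Sigma)^2}n\le\operatorname{tr}(\Sigma^2)\le2n+\frac{2n(2n-1)}{2n}=4n-1,$$

a contradiction. □

**Theorem 3.2.** *Let $F$ be continuous and monotone on $C\subset R^n$, let $C^*\ne\emptyset$, and let $\{x^k\}$, $\{y^k\}$ be generated by the Algorithm.*

(i) *There is $\varepsilon_0>0$, depending only on the method parameters, and there is $K_0$, depending only on these and on $n$, such that*

$$\mathrm{res}_N\le K_0R_0\,N^{-3/10-\varepsilon_0},\qquad N\ge1. \tag{3.15}$$

(ii) *For every $\varepsilon>0$ there is $K$, depending only on $\varepsilon$, $n$ and the method parameters, such that for all $N\ge2$ and all integers $T=N^\beta\in[1,N]$,*

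$$\Big(\frac1T\sum_{k=N-T+1}^N\mathrm{res}_k^2\Big)^{1/2}\le KR_0\,N^{-p(\beta)+\varepsilon}. \tag{3.16}$$

*If $F$ is Lipschitz, the same bounds hold for $\|e(x^k,\lambda_{\min})\|$, with the extra factor $2+\lambda_{\min}\operatorname{Lip}(F)$.*

**Proof.** We may assume $R_0>0$. In this proof, constants may also depend on $n$, on $\varepsilon$ and on the induction index below. Let $c\in[3/8,1/2]$ be a number for which (3.8) holds. Define $\beta_0=1$, $\beta_1=2/3$, and

$$\beta_{j+1}=\frac{4c}{4c+1}\,\beta_j\quad(j\text{ odd}),\qquad \beta_{j+1}=\frac{4c}{8c-1}\,\beta_j\quad(j\ge2\text{ even}).$$

Then $\beta_j/2\le\beta_{j+1}<\beta_j$ and $\beta_j\to0$. Let $p_c$ be the continuous function on $[0,\infty)$ that equals $\beta/2$ for $\beta\ge1$, is constant on $[\beta_{j+1},\beta_j]$ for even $j$, and has slope $c$ there for odd $j$. On $[0,1]$ we have $p_{1/2}=p$.

For even $j\ge2$, the function $p_c$ increases by $\beta_j/4$ on $[\beta_j,\beta_{j-1}]$. Summing this geometric series gives

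$$p_c(0)=\frac12-\frac{2c(8c-1)}{3(16c^2+4c-1)}=\frac3{10}+\frac{(1-2c)(16c-3)}{15(16c^2+4c-1)}. \tag{3.17}$$

We also have

$$p_c(2\beta)\ge p_c(\beta)+\beta/4,\qquad\beta\in[\beta_{j+1},\beta_j],\ \ j\text{ even}. \tag{3.18}$$

For $j=0$ this is equivalent to $\beta\ge2/3$. For $j\ge2$ it follows from

$$p_c(2\beta)-p_c(\beta)\ge\min\{c(2\beta-\beta_j),\ \beta_j/4\}\ge\beta/4.$$

Put $\Phi(T)=R_0N^{-p_c(\log_NT)}$, a nonincreasing function of $T\geq1$. We prove by induction on $j$ that, for every $\varepsilon>0$,

$$V(T)\lesssim N^\varepsilon\Phi(T),\qquad N^{\beta_j}\le T\le N. \tag{3.19}$$

By (3.7), this holds for $j=0$, and it holds for every $j$ when $N$ is bounded. If $j$ is odd, the step to $j+1$ follows from (3.8) with $T'=\lceil N^{\beta_j}\rceil$.

Let $j$ be even, and put $G=N^\varepsilon\Phi(N^{\beta_j})$. By induction, $V(T)\lesssim G$ for $T\ge N^{\beta_j}$. We claim that

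$$D(T)\lesssim N^\varepsilon T\,\Phi(T^2)\le GT^{3/4},\qquad N^{\beta_{j+1}}\le T\le N^{\beta_j}. \tag{3.20}$$

If $4T^2\le N$, the first inequality follows from Lemma 3.2(ii) and (3.19), since $T^2\ge N^{\beta_j}$. Otherwise it follows from $D(T)\lesssim R_0\le2T\Phi(T^2)$. The second inequality is (3.18).

Suppose that $N$ is large and that $V(T_*)>N^{2\varepsilon}G$ for some $T_*\ge N^{\beta_{j+1}}$. For integers $0\le l\le\varepsilon\log_{2\Lambda}N$, let $T_l$ be the largest $T\le N$ with

$$V(T)\ge(2\Lambda)^lN^\varepsilon G.$$

Then $T_*\le T_l<N^{\beta_j}$. Also $4T_l\le N$, because $V(T)\lesssim\sqrt{N/T}\,G$. Hence $T_l$ is a record. Maximality gives

$$V(T_l)\le\sqrt2\,V(T_l+1)<\sqrt2\,(2\Lambda)^lN^\varepsilon G,$$

so $V(T_{l+1})\ge\Lambda V(T_l)$ and $T_{l+1}<T_l$.

These records contain $\gtrsim\log N$ disjoint blocks of $2n$ consecutive members. For each block, consider the ratio of its largest member to its smallest. The product of these ratios is at most $N$, so some block has ratio $\lesssim1$. Let $T_{\min}$ be its smallest member. By (3.20), every member $T$ of this block satisfies

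$$D(T)^2\lesssim G^2T^{3/2}\lesssim N^{-2\varepsilon}\,T_{\min}\sqrt T\,V(T)^2.$$

For large $N$ this contradicts Proposition 3.1. Thus (3.19) holds for $j+1$ with $3\varepsilon$ in place of $\varepsilon$. Since $\varepsilon$ is arbitrary, the induction is complete.

Now choose $j$ with $\beta_j\le\varepsilon$. For $T<T'=\lceil N^{\beta_j}\rceil$ we have $V(T)\le\sqrt{T'}\,V(T')\lesssim N^{2\varepsilon}\Phi(T)$. Therefore, for every $\varepsilon>0$, the bound in (3.19) holds on the whole range $1\le T\le N$.

Taking $c=1/2$ and using (3.5) proves (ii). For (i), take $T=1$ and the number $c<1/2$ from Lemma 3.2; then $p_c(0)>3/10$ by (3.17). The last assertion holds because $e(\cdot,\lambda_{\min})$ is Lipschitz with constant $2+\lambda_{\min}\operatorname{Lip}(F)$. □

**Remark 3.1.** If $\nu>0$, the bound $\lambda_{\max}$ cannot be dropped. Let $C=R^2$, $F=\operatorname{diag}(\zeta,1)$, $x^0=(1,0)$ and $\gamma_k\equiv\gamma$. After $N-1$ exact steps with $\lambda_k=1$ we have $x^{N-1}=(\xi,0)$, where $\xi>3/4$ if $\zeta>0$ is small.

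Now take $\lambda_{N-1}=\lambda$ and $y^{N-1}=(\lambda F)^{-1}(\xi,\xi\sqrt\nu)$. As $\lambda\to\infty$, criterion (3.1) eventually holds, and the second coordinate of $x^N$ tends to $-\gamma\xi\sqrt\nu/(1+\nu)$. So $\|e(x^N,1)\|\ge\gamma\sqrt\nu/3$ is possible for every $N$.

## 4. Relation to Solodov–Svaiter's method

The method of [14] requires $\Delta(y^k)\le\nu\|x^k-y^k\|^2$ with $\nu<1$, and sets $x^{k+1}=\tilde y^k$. This is (3.2) with $\alpha_k=1$. The left side of (3.6) becomes

$$2\varphi_k-\|b^k\|^2=s_k^2-\Delta(y^k)\ge(1-\nu)s_k^2.$$

Hence (3.4) holds with $h_k=\lambda_k$ and $\theta=1-\nu$. If $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$, then (3.5) follows as before. The proof of Theorem 3.2 uses the Algorithm only through (3.4) and (3.5), so the theorem holds for this method too.

The examples below have $\alpha_k=1$ and also satisfy the criterion of [14]. The exponents are therefore sharp for both methods.

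## 5. Worst-case examples in a fixed dimension

We first construct a finite monotone set and then extend it to a Lipschitz mapping. The errors are used to pass energy through rotations of increasing frequency. In a fixed dimension, different rotations must share a subspace, which violates monotonicity. A slower, slightly damped rotation compensates for the violation.

**Proposition 5.1.** *Let $\sigma>1$ and $0<\varepsilon<1$. There are $n$ and $q\ge\sigma$ such that, for every sufficiently large $N$, there exist $z^0,\dots,z^{N+1}$ and $u^0,\dots,u^N$ in $R^n$ with $\|z^0\|=1$ and the following properties, where $v^k=z^k-z^{k+1}$.*

(a) *$\langle z^k-u^k,v^k\rangle\ge\sigma\|v^k\|^2$, $\ \|z^k-u^k\|\le q\|v^k\|$, and $\|v^k\|\le1$.*

(b) *The pairs $(u^k,v^k)$, together with $(0,0)$, form a monotone set.*

(c) *$\|v^k\|\ge N^{-p(\beta)-\varepsilon}$ whenever $0\le\beta\le1$ and $N-k+1\le N^\beta$.*

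**Proof.** Fix integers $Q$ and $d$ with

$$(4/9)^Q\le\varepsilon,\qquad d\ge\max\{200(9/4)^Q,\ (12Q+18)/\varepsilon\}.$$

Implied constants now depend only on $\sigma$ and $\varepsilon$, and $o(\cdot)$ refers to $N\to\infty$. Put

$$\delta=N^{-1/d},\qquad\omega_0=\delta^2N^{-1/2},\qquad\omega_{j+1}=\omega_j^{4/9},$$

$$\Gamma=2\sigma(6Q+9)^2+36Q,\qquad c_0=(1-2^{-1/d})/\Gamma.$$

Then $\omega_0<\dots<\omega_Q\le\delta^{100}$.

*Step 1: modes.* Regard $\mathbb C^{d+1}$ as a real Euclidean space. Let $\vartheta_0=1$ and $\vartheta_m=1+\delta^m$ for $1\le m\le d$, and define the unit vectors

$$\chi(s)=(d+1)^{-1/2}\big(e^{-\mathrm i\vartheta_ms}\big)_{m=0}^d .$$

They satisfy

$$\|\chi(s)-\chi(s')\|\gtrsim\min\{|s-s'|,\delta\},\qquad|s-s'|\le N. \tag{5.1}$$

For $|s-s'|\le1$, this follows from coordinate $0$. Otherwise some $m\in\{1,\dots,d\}$ has $|s-s'|\delta^m\in[\delta,1]$. The phase increments in coordinates $0$ and $m$ then differ by this amount, which proves (5.1).

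A *mode* consists of a copy of $\mathbb C^{d+1}$, a frequency $\omega\in(0,1]$, amplitudes $a_k\ge0$ and dampings $\eta_k\in[0,\omega]$. Its contributions to the three sequences are

$$z^k=a_k\chi(\omega k),\qquad v^k=z^k-z^{k+1},\qquad u^k=B(\eta_k)^{-1}v^k,$$

where

$$B(\eta)=\operatorname{diag}\Big(2\sinh\frac{\eta+\mathrm i\omega\vartheta_m}2\Big)_{m=0}^d .$$

The operator $B(\eta)$ is monotone and $B(0)$ is skew. At each step, a mode will be either free or driven.

It is *free* if $a_{k+1}=e^{-\eta_k}a_k$. In that case

$$u^k=\sqrt{a_ka_{k+1}}\,\chi\big(\omega(k+\tfrac12)\big),\qquad\|v^k\|\le3a_k\omega,\qquad\|z^k-u^k\|\le3a_k\omega. \tag{5.2}$$

When it is *driven*, we set $\eta_k=0$ and prescribe $a_{k+1}$. In that case

$$v^k=a_kB(0)\chi\big(\omega(k+\tfrac12)\big)+(a_k-a_{k+1})\chi(\omega(k+1))$$

and $\langle u^k,v^k\rangle=0$. With $f_k=|a_k-a_{k+1}|$, it follows that

$$\begin{gathered}\tfrac12a_k\omega-f_k\le\|v^k\|\le2a_k\omega+f_k,\qquad\|z^k-u^k\|\le a_k\omega+2f_k/\omega,\\ \langle z^k-u^k,v^k\rangle\ge\tfrac12(a_k^2-a_{k+1}^2).\end{gathered} \tag{5.3}$$

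The vectors in the proposition will be the sums of the contributions of all modes.

*Step 2: the schedule.* There are $Q+1$ modes called *clocks*, in mutually orthogonal spaces. Clock $j$ has frequency $\omega_j$. Initially clock $0$ has amplitude $r_0=1$, and every other mode has amplitude $0$.

The steps $0,\dots,N$ consist of a waiting period followed by generations $j=0,\dots,Q-1$. To describe generation $j$, write $\omega=\omega_j$ and $r=r_j$. Choose the integer $L$ so that the frequencies $\Omega_l=2^{l-L-1}\omega_{j+1}$ satisfy

$$\delta^{-5}\omega^{2/3}\le\Omega_1<2\delta^{-5}\omega^{2/3}.$$

For large $N$ we have $L\ge4$ and $2^L\le N$. Put

$$\varrho_l=2^{-(l-1)/d}\,\frac{r\omega}{\Omega_1},\qquad r_{j+1}=\frac{\varrho_L}2,\qquad N_l=4^{L-l}\big\lfloor c_0\Omega_L^{-2}\big\rfloor .$$

Thus $\delta\varrho_1\le\varrho_l\le\varrho_1\le\delta^5r\omega^{1/3}$ for $1\le l\le L$. Also $N_l\asymp\Omega_l^{-2}$ and $N_l\le c_0\Omega_l^{-2}$.

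The generation has $L$ further modes, called *carriers*, with frequencies $\Omega_1,\dots,\Omega_L$. They use four new spaces, orthogonal to each other and to all the rest. Carrier $L$ has one of them to itself. Carrier $l<L$ uses one of the other three, according to $l \bmod 3$. The total real dimension is $n=2(d+1)(5Q+1)$, which does not depend on $N$.

The generation consists of stages $0,\dots,L$, and stage $l$ has $N_l$ steps. All generations together take $O(\delta^{10}\omega_0^{-4/3})=o(N)$ steps. The waiting period takes the remaining ones.

Define the *nominal speed* $W$ to be $\omega_0$ while waiting, $r\omega$ in stage $0$, and $\varrho_l\Omega_l$ in stage $l\ge1$. It is nondecreasing along the whole schedule. The driven modes are as follows.

- While waiting, the squared amplitude of clock $0$ drops by $\Gamma W^2$ per step.
- In stage $0$, the amplitude of carrier $1$ rises linearly from $0$ to $\varrho_1$. The amplitude of clock $j$ is chosen so that the sum of the two squared amplitudes drops by $\Gamma W^2$ per step.
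- In stage $l$ with $1\le l<L$, carriers $l$ and $l+1$ have amplitudes $\varrho\cos\phi$ and $\varrho\sin\phi$. Here $\varrho$ moves linearly from $\varrho_l$ to $\varrho_{l+1}$, and $\phi$ moves linearly from $0$ to $\pi/2$.
- In stage $L$, the amplitude of clock $j+1$ rises linearly from $0$ to $r_{j+1}$. The amplitude of carrier $L$ is chosen so that the sum of the two squared amplitudes drops by $\Gamma W^2$ per step.

These choices are possible. Clock $0$ loses $O(\delta^4)$ of its squared amplitude while waiting. Clock $j$ loses $O(\varrho_1^2)=O(\delta^{10}r^2)$ in stage $0$. The squared amplitude of carrier $L$ stays above $\frac34\varrho_L^2-\Gamma W^2N_L\ge\frac14\varrho_L^2$ in stage $L$.

At all other steps a mode is free. Only clocks $0,\dots,Q-1$ are ever damped. To define the damping of clock $j$, let $k_*$ be the first index after generation $j$ plus $N_L/3$, and put $t_k=\omega(k_*-k)$. In stage $l$,

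$$\tfrac13\omega N_l<t_k\le\tfrac43\omega N_l. \tag{5.4}$$

Let $S=\frac43\omega N_2$, so that $S\asymp\delta^{10}\omega^{-1/3}\to\infty$. Set

$$\eta_k=\delta^3\omega\,\psi(t_k),\qquad\psi(t)=\begin{cases}\min\{t^{1/d},\,1/t,\,S-t\},&0<t<S,\\0,&\text{otherwise.}\end{cases}$$

There is no damping before stage $2$. Moreover, $0\le\psi\le1$, the function $\psi(t)+t$ is nondecreasing, and

$$\sum_k\eta_k=O(\delta^3\log N)=o(\delta^2). \tag{5.5}$$

Consequently the amplitude of clock $j$ never exceeds $r$, and it equals $r(1-o(\delta^2))$ from the start of generation $j$ onward.

*Step 3: proof of* (a). At each step, the modes with nonzero contributions lie in orthogonal spaces. At most $2Q$ of them are free, and for each of these the product of amplitude and frequency is at most $W$.

At most two modes are driven. For each of them this product is at most $2W$, and for one of them it is at least $W/3$. A driven mode of frequency $\omega'$ has $f_k=O(\omega'W)=o(W)$. Hence (5.2) and (5.3) give, for the full vectors,

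$$W/8\le\|v^k\|\le(6Q+9)W=o(1),\qquad\|z^k-u^k\|=O(W). \tag{5.6}$$

The sum of the squared amplitudes of the driven modes drops by at least $\Gamma W^2$ per step. In stages $1,\dots,L-1$ this holds because the drop is at least $(1-2^{-1/d})\varrho_l^2/N_l$. In the other cases it holds by definition. Therefore

$$\langle z^k-u^k,v^k\rangle\ge\tfrac12\Gamma W^2-18QW^2\ge\sigma\|v^k\|^2,$$

which proves (a).

*Step 4: the contribution of a clock.* In this step $u^k,v^k$ denote the components of clock $j<Q$. For $k<i$ put

$$P=\langle v^k-v^i,u^k-u^i\rangle,\qquad\tau=t_k-t_i=\omega(i-k),\qquad H=\sum_{m=k}^i\eta_m .$$

We claim that

$$P\gtrsim r^2\Big[(\eta_k+\eta_i)\min\{\tau,\delta\}^2+\max\{\eta_k-\eta_i,0\}\,H\Big]. \tag{5.7}$$

If $\eta_k=\eta_i=0$, both sides vanish. Otherwise $i$ is not earlier than stage $2$. Since $B(0)$ is skew and $B(\eta)-B(0)=\eta I+O(\eta\omega^2)$,

$$P=\langle\eta_ku^k-\eta_iu^i,u^k-u^i\rangle+O\big((\eta_k+\eta_i)\,\omega^2r\,\|u^k-u^i\|\big). \tag{5.8}$$

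Suppose first that $k$ is earlier than stage $1$. Then $\eta_k=0$ and $\tau\ge1$. We have $u^k=a_k\chi(\omega k)+O(r\omega)$ with $0\le a_k\le r$, and $u^i=r\chi(\omega i)+o(\delta^2r)$. By (5.1), $\langle u^i,u^i-u^k\rangle\gtrsim\delta^2r^2$. So (5.8) gives (5.7).

In the remaining case the clock is free from step $k$ onward. By (5.1), (5.2) and (5.5),

$$\|u^k-u^i\|\gtrsim r\min\{\tau,\delta\}\ge r\omega,\qquad\|u^k\|^2-\|u^i\|^2\asymp r^2H.$$

The main term of (5.8) equals

$$\tfrac12(\eta_k+\eta_i)\|u^k-u^i\|^2+\tfrac12(\eta_k-\eta_i)\big(\|u^k\|^2-\|u^i\|^2\big).$$

Its first summand absorbs the error term. This proves (5.7) if $\eta_k\ge\eta_i$.

Let $\eta_k<\eta_i$. Since $\psi(t)+t$ is nondecreasing, $\eta_m\le\eta_k+\delta^3\omega\tau$ for $k\le m\le i$. In particular, $\eta_i-\eta_k\le\min\{\eta_i,\delta^3\omega\tau\}$. The sum $H$ has at most $2\tau/\omega$ terms, so

$$(\eta_i-\eta_k)H\le2\delta^3\tau^2(\eta_k+\eta_i).$$

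By (5.5), the same quantity is also $o(\delta^2)(\eta_k+\eta_i)$. Thus the first summand absorbs the second as well, and (5.7) follows.

*Step 5: proof of* (b). The inequalities involving $(0,0)$ hold because every $B(\eta)$ is monotone. For $k<i$, split $\langle v^k-v^i,u^k-u^i\rangle$ over the orthogonal spaces.

Each clock contributes a nonnegative amount, by (5.7) or by skewness. A carrier space contributes zero unless different carriers occupy it at steps $k$ and $i$. In that case both steps belong to one generation $j$. Step $i$ lies in a stage $l$ with $3\le l<L$, and step $k$ lies in a stage numbered at most $l-2$.

Put $t=t_i$. By (5.4),

$$t_k\ge4t,\qquad t\asymp\omega\,\Omega_l^{-2},\qquad\omega^{1/9}\lesssim t\le S/4\le\omega^{-1/3}.$$

In the shared spaces, the components of $u^k,u^i$ are $O(\varrho_1)$ and those of $v^k,v^i$ are $O(\varrho_1\Omega_l)$. The absolute value of their total contribution is therefore at most a constant times

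$$\varrho_1^2\Omega_l\lesssim\delta^{10}r^2\omega^{7/6}t^{-1/2}\lesssim\delta^{10}r^2\omega\min\{t,1/t\}. \tag{5.9}$$

We compare this with the contribution $P$ of clock $j$.

If $t_k\ge1$, then $\tau\ge3/4$ and $\psi(t)\ge\min\{t,1/t\}$. The first term of (5.7) gives $P\gtrsim\delta^5r^2\omega\min\{t,1/t\}$.

If $t_k<1$, then $\psi(s)=s^{1/d}\ge\delta$ on $[t,t_k]$, because $t\ge1/N$. Hence $\eta_k-\eta_i\ge(4^{1/d}-1)\delta^4\omega$ and $H\ge\delta^4t$. The second term of (5.7) gives $P\gtrsim\delta^8r^2\omega t$.

In both cases $P$ dominates (5.9) for large $N$. This proves (b).

*Step 6: proof of* (c). Put $\beta_j=(2/3)^j$ and $\Phi(T)=N^{-p(\log_NT)}$. By (1.3),

$$\Phi(T)\le\max\{1,\sqrt{T'/T}\}\,\Phi(T'),\qquad 1\le T,T'\le N. \tag{5.10}$$

Let $W_j=r_j\omega_j$. The definitions give $W_0=\delta^2N^{-1/2}$ and

$$W_{j+1}\ge\tfrac14\delta^6\omega_j^{-2/9}W_j\ge\tfrac14\delta^6N^{\beta_{2j}/9}W_j.$$

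Since $p(\beta_{2j})-p(\beta_{2j+2})=\beta_{2j}/9$, we obtain

$$W_j\gtrsim\delta^{6j+2}\Phi(N^{\beta_{2j}})=\delta^{6j+2}\Phi(N^{\beta_{2j+1}}).$$

Let $N-k+1\le T\le N$. There are three cases.

- Suppose $k$ lies in the waiting period, in a stage $0$, or in a stage $L$ other than the final one. Then $W=W_j$ for some $j<Q$, and stage $1$ of generation $j$ is still to come. So $T\gtrsim\delta^{10}N^{\beta_{2j+1}}$.
- Suppose $k$ lies in stage $l$ of generation $j$, with $1\le l<L$. Then $W\ge\delta(\Omega_l/\Omega_1)W_j$ and $T\ge N_{l+1}\gtrsim(\Omega_1/\Omega_l)^2\delta^{10}N^{\beta_{2j+1}}$.
- Suppose $k$ lies in the final stage. Then $W=W_Q$ and $T\ge1$.

In each case (5.10) yields $W\gtrsim\delta^{6Q+8}N^{-\beta_{2Q}/2}\Phi(T)$. Now (c) follows from (5.6) and the choice of $Q$ and $d$. □

**Theorem 5.1.** *Let $\gamma\in(0,2)$ and $\varepsilon>0$. There are a dimension $n$ and a tolerance $\nu<1$ with the following property. For every sufficiently large $N$ there exist a half-space $C\subset R^n$, a monotone $1$-Lipschitz mapping $F$, and a run of the Algorithm with $\lambda_k\equiv1$, $\gamma_k\equiv\gamma$ and $R_0\le1$, such that*

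$$\min\{\|e(x^k,1)\|,\|e(y^k,1)\|\}\ge N^{-p(\beta)-\varepsilon}$$

*whenever $0\le\beta\le1$ and $1\le N-k+1\le N^\beta$. In particular, $\|e(x^N,1)\|\ge N^{-3/10-\varepsilon}$.*

**Proof.** We may assume $\varepsilon<1$. Apply Proposition 5.1 with $\sigma=1+1/\gamma$ and $\varepsilon/2$, and call its dimension $n-1$. Extend the set in (b) to a maximal monotone operator $A_0$, and put $F_0=I-(I+A_0)^{-1}$. By Lemma 2.1, $F_0$ is monotone and $1$-Lipschitz. It satisfies $F_0(0)=0$ and $F_0(u^k+v^k)=v^k$.

Let $C=R^{n-1}\times[0,\infty)$ and $F(z,\xi)=(F_0(z),1)$. Then $0\in C^*$. Define

$$x^k=(z^k,0),\qquad y^k=(u^k+v^k,\xi_k),\qquad\xi_k=\langle z^k-u^k,v^k\rangle-\sigma\|v^k\|^2.$$

By (a), $0\le\xi_k\le q\|v^k\|$. Direct computation gives

$$\tilde y^k=x^{k+1},\qquad b^k=(v^k,0),\qquad\varphi_k=\|v^k\|^2/\gamma,\qquad\|a^k\|\le(2q+1)\|v^k\|.$$

Thus (3.2) holds with $\alpha_k=1$. By (2.2),

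$$\Delta(y^k)=\|a^k\|^2-(2/\gamma-1)\|v^k\|^2\le\nu\|a^k\|^2,\qquad\nu:=1-\frac{2/\gamma-1}{(2q+1)^2}\in(0,1).$$

This is the criterion of [14], and it implies (3.1). After step $N$, continue with exact solutions of (1.2).

Finally, $\|e(y^k,1)\|\ge\|v^k\|$. Monotonicity of $F_0$ gives

$$\langle F_0(z^k),z^k-u^k-v^k\rangle\ge\langle v^k,z^k-u^k-v^k\rangle\ge\|v^k\|^2/\gamma.$$

Hence $\|e(x^k,1)\|=\|F_0(z^k)\|\ge\|v^k\|/(\gamma(q+1))$. For large $N$, the assertion follows from (c). □

Theorems 3.2 and 5.1 show that $3/10$ is the largest exponent for which a bound of the form $\mathrm{res}_N\le KR_0N^{-s}$ holds in every fixed dimension and for every fixed choice of method parameters. In Theorem 5.1 the mapping depends on $N$, and the dimension and tolerance depend on $\varepsilon$. We have not determined the best exponent for one prescribed pair $(n,\nu)$.
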